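\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}
\usepackage[T1]{fontenc}

\def\V{\mathcal V}
\def\W{\mathcal W}
\def\M{\mathcal M}
\def\x{\mathbf x}
\def\z{\mathbf z}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\title{A short proof of optimality of the recursive Neyman allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the recursive Neyman algorithm, {\em rNa}, finds the optimal sample allocation under upper bounds on the sample sizes in strata, a theorem of Weso\l owski, Wieczorkowski and W\'ojciak (2022). Among all choices of {\em take-all} strata, consider one that gives the largest proportionality factor in the other strata. The resulting allocation dominates the output of {\em rNa} and has the same total, so the two coincide. One algebraic identity then gives optimality and uniqueness. The proof needs no Karush-Kuhn-Tucker conditions, no monotonicity of the iterates and no prior knowledge that an optimum exists. It also covers the algorithms {\em SGa} and {\em coma}.
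\end{abstract}

\section{Introduction}
Every stratified survey requires a decision on how to divide the sample among strata. Let $\W$ be a set of $K\ge 1$ strata labels. Suppose that stratum $w$ has $N_w$ units and that the study variable has standard deviation $S_w>0$ in it. If simple random samples of sizes $n_w$ are drawn without replacement, independently across strata, the usual estimator of the population total has variance
$$
\sum_{w\in\W}\tfrac{N_w^2S_w^2}{n_w}-\sum_{w\in\W}N_wS_w^2 .
$$
For a fixed overall sample size this is smallest when $n_w$ is proportional to $N_wS_w$ (Tchuprov 1923; Neyman 1934). That rule may ask for more units than a stratum contains. The standard remedy is to take all units in such strata, apply the rule again to the rest, and repeat as long as necessary (S\"arndal, Swensson and Wretman 1992, Remark 12.7.1). This is the recursive Neyman algorithm, {\em rNa}.

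Weso\l owski, Wieczorkowski and W\'ojciak (2022) proved that {\em rNa} is optimal. They derive from the Karush-Kuhn-Tucker (KKT) conditions an equation for the set of {\em take-all} strata. They then prove a monotonicity lemma and apply it along the iterations to verify this equation. W\'ojciak (2023) and Weso\l owski, Wieczorkowski and W\'ojciak (2024) follow the same plan for lower and for two-sided bounds.

In operations research, recursions of this type are called pegging or variable fixing methods, see Sanathanan (1971), Bitran and Hax (1981), Kiwiel (2008) and the survey by Patriksson and Str\"omberg (2015). There one starts from an optimum, shows that the variables just fixed are at their bounds in it, and passes to a smaller problem. Nguyen et al.\ (2018) argue in this way for stratified sampling, using an exchange of sample units, with Neyman's theorem as the base case. For a quadratic objective and one-sided bounds, variable fixing is also Newton's method for the Lagrange multiplier (Cominetti, Mascarenhas and Silva 2014).

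In this paper we replace both the optimality conditions and the step-by-step analysis of the recursion with one comparison of two allocations, followed by an identity. The setting is that of Weso\l owski et al.\ (2022) in full generality.

\begin{problem}\label{probl}
{\em Let $n$ and $a_w,b_w$, $w\in\W$, be positive, with $n<\sum_{w\in\W}b_w$. Call a real vector $\x=(x_w)_{w\in\W}$ feasible if
$$
\sum_{w\in\W}x_w=n\qquad\mbox{and}\qquad 0<x_w\le b_w,\quad w\in\W .
$$
Find a feasible vector with the smallest value of $f(\x)=\sum_{w\in\W}a_w^2/x_w$.}
\end{problem}

The sampling problem above has $a_w=N_wS_w$ and $b_w=N_w$. The assumption on $n$ excludes only the cases in which there is no feasible vector other than possibly $(b_w)_{w\in\W}$.

We keep the notation of that paper. Put $c_w=a_w/b_w$. For $\V\subsetneq\W$ the factor $s(\V)$ and the $\V$-allocation $\x^\V$ are
\begin{equation}\label{def}
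s(\V)=\frac{n-\sum_{w\in\V}b_w}{\sum_{w\notin\V}a_w},
\qquad
x_w^\V=\begin{cases} b_w, & w\in\V,\\ a_w\,s(\V), & w\notin\V.\end{cases}
\end{equation}
A $\V$-allocation need not be feasible, or even positive, but by construction
\begin{equation}\label{total}
\sum_{w\in\W}x_w^\V=n\qquad\mbox{for every }\V\subsetneq\W .
\end{equation}
Our argument uses the largest of these finitely many factors,
\begin{equation}\label{t}
t=\max_{\V\subsetneq\W}s(\V)\ \ge\ s(\emptyset)>0 .
\end{equation}

\begin{theorem}\label{form}
Problem \ref{probl} has exactly one solution, the vector $\x^*$ with entries
$$
x_w^*=\min\{b_w,\,a_wt\},\qquad w\in\W .
$$
\end{theorem}

We do not claim the formula as a new idea, and the proof has two close precedents. First, for the projection onto a simplex, Condat (2016), refining the algorithm of Michelot (1986), uses the fact that a threshold computed from any subset of coordinates is a lower bound for the optimal threshold. Perez et al.\ (2020) give a weighted version, and extremal ratios over subsets also appear in Fujishige (1980). In the work on projections, the threshold form of the optimum is known beforehand and the bound is deduced from it. We reverse this order: the bound is the definition \eqref{t}, and the existence and form of the optimum come out of the proof. Second, our closing identity is the classical Lagrangian sufficiency argument (Everett 1963), written out for $f$.

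Section 2 proves Theorem \ref{form} together with optimality of {\em rNa}. Section 3 applies the same comparison to two algorithms based on sorting. The equation for the {\em take-all} strata, which we do not need, is recovered in the Appendix.

\section{The recursive Neyman algorithm}
For Problem \ref{probl}, {\em rNa} consists of the following steps.

\begin{description}
\item[\normalfont\footnotesize Step 1:] Start with $r=1$ and $\V_1=\emptyset$.
\item[\normalfont\footnotesize Step 2:] Find $R_r=\{w\in\W\setminus\V_r:\ a_w\,s(\V_r)\ge b_w\}$.
\item[\normalfont\footnotesize Step 3:] If $R_r$ is empty, put $r^*=r$ and return $\x^{\V_{r^*}}$. If not, put $\V_{r+1}=\V_r\cup R_r$, increase $r$ by one and go back to Step 2.
\end{description}

Table \ref{tab} shows a small example.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|c|c|c|c|c|}
\hline
$r$ & $\V_r$ & $s(\V_r)$ & $\x^{\V_r}$ & $R_r$\\
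\hline
1 & $\emptyset$ & 1.6 & $(19.2,\ 8,\ 3.2,\ 1.6)$ & $\{1\}$\\
2 & $\{1\}$ & 2.75 & $(10,\ 13.75,\ 5.5,\ 2.75)$ & $\{2\}$\\
3 & $\{1,2\}$ & 4 & $(10,\ 10,\ 8,\ 4)$ & $\emptyset$\\
\hline
\end{tabular}
\caption{\label{tab}\footnotesize A run of {\em rNa} with $n=32$, $(a_1,\ldots,a_4)=(12,5,2,1)$ and all $b_w=10$. Here $t=4$.}
\end{table}

\begin{theorem}\label{main}
The algorithm rNa stops after at most $K$ iterations and returns the unique solution of Problem \ref{probl}.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{form} and \ref{main}]
{\em Termination:} If $\V_r\cup R_r=\W$, then $x_w^{\V_r}\ge b_w$ for all $w$, so \eqref{total} gives $n\ge\sum_{w}b_w$, which is excluded. Hence the strictly increasing sets $\V_r$ remain proper, and {\em rNa} stops with $r^*\le K$. Let $\x$ be its output.

\smallskip
{\em Comparison:} Choose $\M\subsetneq\W$ with $s(\M)=t$. If $w$ belongs to some $R_r$, then $x_w=b_w\le a_w\,s(\V_r)$. If it belongs to none, then $x_w=a_w\,s(\V_{r^*})<b_w$. Since $s\le t$, in both cases
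\begin{equation}\label{squeeze}
x_w\ \le\ \min\{b_w,\,a_wt\}\ \le\ x_w^{\M},
\end{equation}
where the second inequality holds because $x_w^\M$ is either $b_w$ or $a_wt$. By \eqref{total}, both ends of \eqref{squeeze} sum to $n$. So equality holds for every $w$. Thus $\x=\x^*$, and this vector is feasible.

\smallskip
{\em Optimality:} Let $\z\ne\x$ be feasible. Since $\sum_w(x_w-z_w)=0$,
\begin{equation}\label{gap}
f(\z)-f(\x)=\sum_{w\in\W}(x_w-z_w)\left(\frac{a_w^2}{x_wz_w}-\frac1{t^2}\right).
\end{equation}
If $z_w<x_w$, both factors of the $w$-th term are positive, because $x_w\le a_wt$. If $z_w>x_w$, then $x_w<b_w$, so $x_w=a_wt$ and both factors are negative. Hence $f(\z)>f(\x)$.
\end{proof}

\section{Revisiting the algorithms based on sorting}
We now know that the entries of $\x^*$ sum to $n$. Together with \eqref{total}, this gives a test that applies to any $\V\subsetneq\W$, however it was found:
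\begin{equation}\label{test}
\mbox{if }\ x_w^\V\le\min\{b_w,\,a_wt\}\ \mbox{ for all }w\in\W,\quad\mbox{then }\ \x^\V=\x^* .
\end{equation}

We apply it to the algorithm {\em SGa} of Stenger and Gabler (2005) and to its variant {\em coma}, due to Weso\l owski et al.\ (2022). Both propositions below are proved in the latter paper by means of the monotonicity lemma.

Number the strata $1,\ldots,K$ so that $c_1\ge\ldots\ge c_K$. In this section $\V_r=\{w\in\W:\,w<r\}$. The algorithm {\em SGa} returns $\x^{\V_{r^*}}$, where $r^*$ is the first $r$ with $c_r\,s(\V_r)<1$.

\begin{proposition}\label{sga}
The output of SGa is $\x^*$.
\end{proposition}
\begin{proof}
The algorithm stops, since $c_K\,s(\V_K)=(n-\sum_{w<K}b_w)/b_K<1$. Let $\x$ be its output. For $w<r^*$ we have $x_w=b_w\le a_w\,s(\V_w)$. For $w\ge r^*$ we have $c_w\,s(\V_{r^*})<c_w/c_{r^*}\le1$, so $x_w=a_w\,s(\V_{r^*})<b_w$. As $s\le t$, the test \eqref{test} applies.
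\end{proof}

The algorithm {\em coma} returns $\x^{\V_r}$ for the first $r$ with $s(\V_r)>s(\V_{r+1})$, under the convention $s(\W)=0$.

\begin{proposition}\label{coma}
The output of coma is $\x^*$.
\end{proposition}
\begin{proof}
For $r<K$, definition \eqref{def} gives
$$
\bigl(s(\V_r)-s(\V_{r+1})\bigr)\sum_{w>r}a_w=b_r-a_r\,s(\V_r),
$$
so the stopping rules of {\em coma} and {\em SGa} agree. If both algorithms reach $r=K$, then {\em SGa} stops, and Proposition \ref{sga} gives $s(\V_K)=x_K^*/a_K>0=s(\W)$. Thus {\em coma} stops as well, and the outputs are always equal.
\end{proof}

\section{Final remarks and conclusions}
Optimality of {\em rNa} comes down to the inequalities \eqref{squeeze} and the identity \eqref{gap}. The proof invokes no outside result. In particular, the Tchuprov-Neyman theorem is not assumed, but follows as the case in which all bounds $b_w$ exceed $n$. There is no use of derivatives, convexity, compactness or the intermediate value theorem, and the argument is valid over any ordered field.

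The saving goes beyond replacing the KKT conditions with \eqref{gap}. After that replacement alone, one would still have to show that a stratum fixed early should stay fixed at the end. This is the purpose of the monotonicity and pegging lemmas in earlier proofs. The choice \eqref{t} removes that task, and no two iterations of {\em rNa} are ever compared. The proof therefore also works if Step 3 moves only some non-empty part of $R_r$ to the {\em take-all} set.

\vspace{5mm}\noindent{\small
{\bf References}
\begin{enumerate}
\item Bitran, G.R., and Hax, A.C. (1981), ``Disaggregation and resource allocation using convex knapsack problems with bounded variables,'' {\em Management Science}, 27(4), 431-441.

\item Cominetti, R., Mascarenhas, W.F., and Silva, P.J.S. (2014), ``A Newton's method for the continuous quadratic knapsack problem,'' {\em Mathematical Programming Computation}, 6(2), 151-169.

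\item Condat, L. (2016), ``Fast projection onto the simplex and the $\ell_1$ ball,'' {\em Mathematical Programming}, 158, 575-585.

\item Everett, H. (1963), ``Generalized Lagrange multiplier method for solving problems of optimum allocation of resources,'' {\em Operations Research}, 11(3), 399-417.

\item Fujishige, S. (1980), ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' {\em Mathematics of Operations Research}, 5(2), 186-196.

\item Kiwiel, K.C. (2008), ``Variable fixing algorithms for the continuous quadratic knapsack problem,'' {\em Journal of Optimization Theory and Applications}, 136, 445-458.

\item Michelot, C. (1986), ``A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$,'' {\em Journal of Optimization Theory and Applications}, 50, 195-200.

\item Neyman, J. (1934), ``On the two different aspects of the representative method: the method of stratified sampling and the method of purposive selection,'' {\em Journal of the Royal Statistical Society}, 97, 558-625.

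\item Nguyen, T.D., Shih, M.-H., Srivastava, D., Tirthapura, S., and Xu, B. (2018), ``Variance-optimal offline and streaming stratified random sampling,'' {\em arXiv}, 1801.09039.

\item Patriksson, M., and Str\"omberg, C. (2015), ``Algorithms for the continuous nonlinear resource allocation problem: new implementations and numerical studies,'' {\em arXiv}, 1501.07035.

\item Perez, G., Ament, S., Gomes, C., and Barlaud, M. (2020), ``Efficient projection algorithms onto the weighted $\ell_1$ ball,'' {\em arXiv}, 2009.02980.

\item Sanathanan, L. (1971), ``On an allocation problem with multistage constraints,'' {\em Operations Research}, 19(7), 1647-1663.

\item S\"arndal, C.-E., Swensson, B., and Wretman, J. (1992), {\em Model Assisted Survey Sampling}, New York, NY: Springer.

\item Stenger, H., and Gabler, S. (2005), ``Combining random sampling and census strategies - Justification of inclusion probabilities equal to 1,'' {\em Metrika}, 61, 137-156.

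\item Tchuprov, A. (1923), ``On the mathematical expectation of the moments of frequency distributions in the case of correlated observations,'' {\em Metron}, 2, 461-493.

\item Weso\l owski, J., Wieczorkowski, R., and W\'ojciak, W. (2022), ``Optimality of the recursive Neyman allocation,'' {\em Journal of Survey Statistics and Methodology}, 10(5), 1263-1275; {\em arXiv}, 2105.14486.

\item Weso\l owski, J., Wieczorkowski, R., and W\'ojciak, W. (2024), ``Recursive Neyman algorithm for optimum sample allocation under box constraints on sample sizes in strata,'' {\em arXiv}, 2304.07034.

\item W\'ojciak, W. (2023), ``Another solution for some optimum allocation problem,'' {\em arXiv}, 2204.04035.
\end{enumerate}}

\appendix
\section{Appendix: The equation for the take-all strata}
Theorem 1.1 in the arXiv version of Weso\l owski et al.\ (2022) describes the optimum through the equation
\begin{equation}\label{fix}
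\V=\{w\in\W:\ c_w\,s(\V)\ge1\},\qquad \V\subsetneq\W .
\end{equation}
This description also follows from Section 2.

\begin{proposition}
Exactly one set $\V$ satisfies \eqref{fix}. A vector solves Problem \ref{probl} if and only if it equals $\x^\V$ for this set.
\end{proposition}
\begin{proof}
Let $\V^*=\{w:\,x_w^*=b_w\}=\{w:\,c_wt\ge1\}$. This set is proper, since $n<\sum_wb_w$. The equality $\sum_wx_w^*=n$ says that $s(\V^*)=t$, so $\V^*$ satisfies \eqref{fix}.

Now let $\V$ be any set satisfying \eqref{fix}. Then $x_w^\V=\min\{b_w,\,a_w\,s(\V)\}$ for all $w$, and \eqref{test} gives $\x^\V=\x^*$. Consequently $\V=\{w:\,x_w^\V=b_w\}=\V^*$.
\end{proof}

We state the equivalence for vectors because, when ties occur, a set that fails \eqref{fix} can give the same optimal vector. For instance, let $n=2$, $(a_1,a_2)=(1,1)$ and $(b_1,b_2)=(1,2)$. Then $\x^{\emptyset}=\x^{\{1\}}=(1,1)$ is optimal, while only $\{1\}$ satisfies \eqref{fix}.

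\end{document}
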